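# A Dichotomy for Semidefinite Variational Inequalities with Symmetric Biaffine Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Continuous monotone variational inequalities are studied whose coupled semidefinite constraints are symmetric, affine in each argument and convex on the diagonal. No constraint qualification is assumed. A kernel condition divides the bilinear parts of such constraints into tame and wild ones. With a tame part the solution set is closed and convex. With copies of any wild part, every bounded semialgebraic set is obtained as the solution set for a constant mapping on a box, while the augmented Lagrange method of Wang and Wang converges from every start to a prescribed point outside that set. With $2\times2$ blocks, solvability is $\exists\mathbb R$-complete. For solvable problems on polytopes, the nonzero bilinear parts for which the method always accumulates at solutions are determined: they are the tame ones if the mapping is a gradient, and the scalar ones in general.

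*Mathematics Subject Classification.* 90C22, 90C33, 90C60.

*Key words and phrases.* Semidefinite variational inequalities; Coupled constraints; Augmented Lagrange function; Semialgebraic sets.

## 1. Introduction and Preliminaries

We write $S^p$ for the real symmetric matrices of order $p$ and $S^p_+$ for the positive semidefinite ones. Vectors carry the Euclidean norm, matrices carry the trace inner product and its norm, and $\Pi_C$ is the projection onto a closed convex set $C$. Throughout, $\Omega\subseteq\mathbb R^N$ is nonempty, closed and convex, and $F:\mathbb R^N\to\mathbb R^N$ is continuous and monotone. We call $F$ a gradient if $F=\nabla f$ for a convex function $f$.

Given $G:\mathbb R^N\times\mathbb R^N\to S^p$, put $K(x)=\{y\in\Omega\mid G(x,y)\preceq0\}$. The problem is to find $\bar x\in K(\bar x)$ with

$$\langle F(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in K(\bar x).\tag{1.1}$$

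Its solution set is denoted by $\Omega_0$. We also put

$$H(x)=G(x,x),\qquad X=\{x\in\Omega\mid H(x)\preceq0\},$$

and call the points of $X$ feasible.

When $G$ has diagonal values, (1.1) is the problem of Antipin [1], who introduced the symmetry condition $G(x,y)=G(y,x)$. Wang and Wang [2] passed to matrix values. Their Theorem 4.1 assumes that $\Omega_0\ne\emptyset$, that $F$ is monotone, and that $G$ is symmetric, differentiable in $y$ and convex on the diagonal. It asserts that the accumulation points of an augmented Lagrange method solve (1.1). The statement has no constraint qualification, but the proof uses a Lagrange multiplier. If $G$ is diagonal and affine in $y$, and $\Omega$ is polyhedral, linear programming duality supplies that multiplier.

For matrix values the assertion fails. Take

$$G(x,y)=\tfrac12(xy^\top+yx^\top)-\operatorname{diag}(0,3),\qquad\Omega=[0,1]\times[-1,1],\qquad F\equiv(-1,0).\tag{1.2}$$

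Here $X=\{0\}\times[-1,1]$, and every feasible point except the origin is a solution. From every starting point, the method converges to the origin (Remark 4.1).

For convex programs with uncoupled constraints, convergence results without multipliers are due to Ryu, Liu and Yin [3], Andrews, Carpentier and Taylor [4], and Lu, Su and Tan [5]. For coupled conic constraints, Kanzow and Steck [6] analyzed an augmented Lagrangian method under constraint qualifications of Robinson type. PPAD-hardness is known for approximate quasi-variational inequalities and coupled min-max problems [7], [8], where the mapping need not be monotone. Universality and $\exists\mathbb R$-completeness are known for Nash equilibria [9], [10], and these results suggest the form of two of our theorems. In our hard instances, however, $F$ is constant and $X$ is a box. We know of no earlier result of this kind under the hypotheses of [2].

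This paper determines how far the passage from vectors to matrices can be taken for biaffine $G$. In Section 2 the bilinear part of a constraint, called a coupling, is classified as tame or wild. Section 3 treats solution sets and complexity, and Section 4 treats the method. For constraints built from copies of a fixed nonzero coupling, the outcome is as follows. The last column refers to solvable problems on polytopes.

| Coupling | Solution sets | Accumulation points are solutions |
|---|---|---|
| scalar | closed and convex | for all $F$ |
| tame, of order at least 2 | closed and convex | for all gradients, but not for all affine $F$ |
| wild | include all bounded semialgebraic sets | not even for all constant $F$ |

The convergence in the first row is essentially known. The complexity result shows that, unless P = NP, no polynomial time method can approximate a solution under the hypotheses of [2]. None of our counterexamples has a strictly feasible point, and this is unavoidable (Remark 4.2).

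We shall use the standard fact that $Q=\Pi_{S^p_+}(A)$ if and only if $Q\succeq0$, $Q-A\succeq0$ and $(Q-A)Q=0$. We also need two results on complexity. Recall that $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of systems of polynomial equations and inequalities. It contains NP.

**Lemma 1.1** ([11, Theorem 7]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $v_i=1$, $v_i+v_j=v_l$ and $v_iv_j=1$ has a solution in $[1/2,2]^k$.*

**Lemma 1.2** ([12]). *The program $\inf\{\langle c,y\rangle\mid A_0+\sum_iy_iA_i\preceq0\}$ has an explicit semidefinite dual of polynomial size, with coefficients affine in $(c,A_0,A_1,\dots)$, which has the following properties. The value of every dual feasible point is a lower bound for the primal value. If the primal value is finite, it is attained in the dual.*

## 2. The Properties of Symmetric Bilinear Couplings

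We first define the constraints to be studied. We then prove one property of all couplings, one of the tame ones and one of the wild ones.

**Definition 2.1.** *A coupling of order $q$ is a bilinear mapping $B:\mathbb R^d\times\mathbb R^d\to S^q$ with $B(\xi,\zeta)=B(\zeta,\xi)$ and $B(\xi,\xi)\succeq0$ for all $\xi,\zeta$. Problem (1.1) is of type $B$ if $G=\operatorname{diag}(G_1,\dots,G_J)$ with*

$$G_j(x,y)=B(T_jx,T_jy)+A_j(x)+A_j(y),$$

*where the $T_j:\mathbb R^N\to\mathbb R^d$ are linear and the $A_j:\mathbb R^N\to S^q$ are affine.*

Such a $G$ is symmetric and smooth. The function $H$ is convex in the semidefinite order, so $X$ is closed and convex. Thus a solvable problem of type $B$ satisfies every hypothesis of [2, Theorem 4.1]. Conversely, every symmetric biaffine $G$ with $H$ convex on $\mathbb R^N$ has this form with $J=1$. From now on all problems are of type $B$ for some coupling $B$, and $\widehat B$ denotes the bilinear part of $G$.

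**Definition 2.2.** *A coupling $B$ is tame if, for all $\xi,\zeta\in\mathbb R^d$ and $w\in\mathbb R^q$,*

$$B(\zeta,\zeta)w=0\quad\Longrightarrow\quad B(\xi,\zeta)w=0.$$

*Otherwise it is wild.*

**Remark 2.1.** Let $B=\sum_i\beta_i(\xi,\zeta)P_i$, with positive semidefinite symmetric scalar forms $\beta_i$ and $P_i\succeq0$. If $B(\zeta,\zeta)w=0$, then for each $i$ either $\beta_i(\cdot,\zeta)=0$ or $P_iw=0$. Hence $B$ is tame. In particular all couplings of order one are tame. The coupling

$$B_0(\xi,\zeta)=\tfrac12(\xi\zeta^\top+\zeta\xi^\top),\qquad\xi,\zeta\in\mathbb R^2,$$

is wild, as the choice $\xi=w=e_1$, $\zeta=e_2$ shows.

**Property 2.1.** *For all $x,y$,*

$$2G(x,y)=H(x)+H(y)-\widehat B(x-y,x-y)\preceq H(x)+H(y).\tag{2.1}$$

*In particular, $X\subseteq K(x)$ for every $x\in X$.*

**Proof.** The affine terms cancel in $H(x)+H(y)-2G(x,y)$. The bilinear terms add up to $\widehat B(x-y,x-y)\succeq0$. □

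**Property 2.2.** *Let $B$ be tame, $x,\bar x\in X$ and $y\in K(x)$. Put $x_\theta=x+\theta(\bar x-x)$. For every sufficiently small $\varepsilon>0$,*

$$x+\theta\varepsilon(y-x)\in K(x_\theta)\quad\text{for all }\theta\in(0,1].$$

**Proof.** Put $e=x-\bar x$ and $h=y-x$, and let $\varepsilon\le1/2$. By (2.1) and biaffinity,

$$G(x_\theta,x+\theta\varepsilon h)=\tfrac12H(x_\theta)+(\tfrac12-\theta\varepsilon)H(x)+\theta\varepsilon G(x,y)-\theta^2\big[\tfrac12\widehat B(e,e)+\varepsilon\widehat B(e,h)\big].$$

The first three terms are negative semidefinite. Tameness, applied to each block, shows that the symmetric matrix $\widehat B(e,h)$ vanishes on the kernel of $\widehat B(e,e)\succeq0$. The bracket is therefore positive semidefinite for small $\varepsilon$. □

Now let $B$ be wild. Fix $\xi,\zeta$ and a unit vector $w$ with $B(\zeta,\zeta)w=0$ and $B(\xi,\zeta)w\ne0$. Write

$$r=B(\xi,\zeta)w,\qquad B(\xi,\xi)w=\kappa w+\pi,\qquad\pi\perp w.$$

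For all real $t$,

$$0\le w^\top B(\xi+t\zeta,\xi+t\zeta)w=\kappa+2t\langle w,r\rangle.$$

Hence $r\perp w$. Moreover $\kappa>0$. Otherwise all the positive semidefinite matrices $B(\xi+t\zeta,\xi+t\zeta)$ would annihilate $w$, which would give $r=0$.

Let $x=(u,v)$ range over a compact box $\Omega=U\times V\subset\mathbb R^m\times\mathbb R^k$ with $0\in U$. Consider a system

$$\varphi_j(v)\,u_{a_j}=\ell_j(u),\qquad j=1,\dots,J,\tag{2.2}$$

where $\varphi_j$ and $\ell_j$ are linear forms, possibly zero, and every coordinate of $u$ occurs as some $u_{a_j}$. Put $T_jx=u_{a_j}\xi+\varphi_j(v)\zeta$. For $x'=(u',v')$ define

$$G_j(x,x')=B(T_jx,T_jx')-\big(\ell_j(u)+\ell_j(u')\big)(rw^\top+wr^\top)-\gamma(I-ww^\top),\tag{2.3}$$

where the constant $\gamma$ satisfies $\gamma\ge1+\|B(T_jx,T_jx')\|$ for all $j$ and all $x,x'\in\Omega$. These blocks form a constraint of type $B$.

**Property 2.3.** *In the decomposition $\mathbb R^q=\mathbb Rw\oplus w^\perp$, the blocks of $H$ are*

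$$H_j(x)=\begin{pmatrix}\kappa u_{a_j}^2&b_j(x)^\top\\ b_j(x)&-D_j(x)\end{pmatrix},\qquad b_j(x)=2\big(\varphi_j(v)u_{a_j}-\ell_j(u)\big)r+u_{a_j}^2\pi,\tag{2.4}$$

*with $D_j\succeq I$ on $\Omega$. Furthermore $X=\{0\}\times V$, and for $v\in V$,*

$$K(0,v)=\{(u',v')\in\Omega\mid\varphi_j(v)u'_{a_j}=\ell_j(u')\text{ for all }j\}.\tag{2.5}$$

**Proof.** By the choice of $\gamma$, the compression of $G_j(x,x')$ to $w^\perp$ is at most $-I$. Multiplying $G_j(x,x)$ by $w$ gives (2.4). The corner entries then force $u=0$ on $X$.

For $x=(0,v)$ we have

$$G_j(x,x')w=\big(\varphi_j(v)u'_{a_j}-\ell_j(u')\big)r.$$

Since $r\perp w$, the corner entry of $G_j(x,x')$ is zero. A symmetric matrix with zero corner and negative definite complementary block is negative semidefinite exactly when its first column vanishes. This proves (2.5). Taking $x'=x$ shows that $(0,v)\in X$. □

A zero diagonal entry is a familiar source of degeneracy in semidefinite programming; see [12]. What the wild coupling adds is that the resulting equations depend on the feasible point.

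## 3. Solution Sets and Their Complexity

We begin with the tame case, in which convexity survives without multipliers.

**Theorem 3.1.** *If $B$ is tame, then $\Omega_0$ is closed and convex. If also $F=\nabla f$ and $\Omega_0\ne\emptyset$, then $\Omega_0=\operatorname{argmin}_Xf$.*

**Proof.** For convexity we adapt Minty's classical argument. Let $x$ be a convex combination of $\bar x_1,\bar x_2\in\Omega_0$, and let $y\in K(x)$. By Property 2.2 with $\theta=1$, the point $y_\varepsilon=x+\varepsilon(y-x)$ lies in $K(\bar x_1)\cap K(\bar x_2)$ for small $\varepsilon>0$. Monotonicity gives

$$\langle F(y_\varepsilon),y_\varepsilon-\bar x_i\rangle\ge\langle F(\bar x_i),y_\varepsilon-\bar x_i\rangle\ge0,\qquad i=1,2.$$

The corresponding convex combination yields $\langle F(y_\varepsilon),y-x\rangle\ge0$. Letting $\varepsilon\to0$ shows that $x\in\Omega_0$.

Next let $x$ lie in the closure of $\Omega_0$, and choose $\bar x$ in its relative interior. Then $x\in X$, and $x_\theta=x+\theta(\bar x-x)\in\Omega_0$ for $0<\theta<1$. For $y\in K(x)$, Property 2.2 gives

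$$\varepsilon\langle F(x_\theta),y-x\rangle\ge\langle F(x_\theta),\bar x-x\rangle.$$

The right side is nonnegative because $\bar x\in X\subseteq K(x_\theta)$. Letting $\theta\to0$ shows that $x\in\Omega_0$.

Finally let $F=\nabla f$ and $\bar x\in\Omega_0$. Since $X\subseteq K(\bar x)$, the point $\bar x$ minimizes $f$ on $X$. If $x$ is any minimizer and $y\in K(x)$, then $y_\varepsilon\in K(\bar x)$ for small $\varepsilon>0$. Hence $f(y_\varepsilon)\ge f(\bar x)=f(x)$, and so $\langle F(x),y-x\rangle\ge0$. □

A semialgebraic set is a finite Boolean combination of sets $\{v\mid g(v)\ge0\}$ with $g$ a polynomial. For the wild case we need an elementary consequence of Farkas' lemma.

**Lemma 3.1.** *Every semialgebraic subset of $\mathbb R^k$ has the form*

$$\{v\mid M(v)\mu=c(v)\text{ for some }\mu\ge0\},$$

*where the matrix $M$ and the vector $c$ have polynomial entries.*

**Proof.** The set $\{g\ge0\}$ is described by $\mu=g(v)$. An intersection is described by joining two systems in separate unknowns. By Farkas' lemma, the complement of a set of the stated form is the set of $v$ for which

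$$M(v)^\top(\mu^+-\mu^-)-\mu'=0,\qquad c(v)^\top(\mu^+-\mu^-)=-1$$

has a solution $\mu^+,\mu^-,\mu'\ge0$. It is again of the stated form. □

**Theorem 3.2.** *Let $B$ be wild, let $\Sigma\subset\mathbb R^k$ be a bounded semialgebraic set with $k\ge1$, and let $v^\circ\in\mathbb R^k\setminus\Sigma$. There is a problem of type $B$ on a compact box in some $\mathbb R^m\times\mathbb R^k$, with constant $F$, such that*

$$\Omega_0=\{0\}\times\Sigma\qquad\text{and}\qquad(0,v^\circ)\in X.$$

**Proof.** Translations preserve the type, so assume $v^\circ=0$. Choose $\rho>0$ with $\Sigma\subseteq V=[-\rho,\rho]^k$. Let $M,c$ describe the complement of $\Sigma$ as in Lemma 3.1. The homogeneous system

$$M(v)\mu=\|v\|^2c(v)\tau,\qquad\mu\ge0,\quad\tau\ge0,\tag{3.1}$$

has a solution with $\tau>0$ exactly when $v\notin\Sigma$. For $v\ne0$ this follows by scaling. For $v=0\notin\Sigma$ one can take $\mu=0$.

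We bring (3.1) into the form (2.2). Each of its terms is a constant multiple of $v_{i_1}\cdots v_{i_l}\omega_0$, where $\omega_0$ is $\tau$ or a coordinate of $\mu$. For each term with $l\ge1$, introduce unknowns $\omega_1,\dots,\omega_l$ and equations

$$v_{i_1}\omega_0=\omega_1,\quad\dots,\quad v_{i_l}\omega_{l-1}=\omega_l,$$

and replace the product by $\omega_l$. Introduce also one further unknown $s$. Let $u$ be the vector of all these unknowns, including $\mu$ and $\tau$.

The equations of (3.1) have become linear, and we write each as $0\cdot\tau=\ell(u)$. Because of the factor $\|v\|^2$, these forms $\ell$ do not involve $\tau$. Add the equations $v_is=0$ for $i=1,\dots,k$, and the trivial equation $0\cdot u_a=0$ for each coordinate $u_a$ other than $s$. After reordering we have a system (2.2) with two further properties:

- (S1) Its first $k$ equations are $v_is=0$, and $u_{a_j}$ is not the coordinate $s$ for $j>k$.
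- (S2) No form $\ell_j$ involves $s$ or $\tau$.

Let $U$ be the box in which $s$, $\tau$ and the coordinates of $\mu$ range over $[0,1]$, and the other coordinates over $[-1,1]$. Define $G$ by (2.3), and let $F$ be the gradient of $f(x)=-s-\tau$.

By Property 2.3, the feasible points are the $(0,v)$ with $v\in V$. Such a point fails to solve (1.1) exactly when (2.2), with this $v$, has a solution $u\in U$ with $s+\tau>0$. For $v=0$ there is one, with $s=1$ and all other coordinates zero. For $v\ne0$, (S1) forces $s=0$. A solution with $\tau>0$ then exists exactly when $v\notin\Sigma$, because solutions of (3.1) and their auxiliary unknowns can be scaled into $U$. □

Thus the solution set can be disconnected, or fail to be closed. The construction is also efficient.

**Theorem 3.3.** *Consider problems of type $B_0$ with rational data, constant $F$ and a compact box $\Omega$.*

*(a) Deciding whether $\Omega_0\ne\emptyset$ is $\exists\mathbb R$-complete.*

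*(b) Unless P = NP, no polynomial time algorithm returns, for every solvable instance, a point at maximum-norm distance less than $1$ from a solution.*

**Proof.** Suppose that $\Sigma=\{v\mid g_1(v)\ge0,\dots,g_l(v)\ge0\}$ is contained in $[-2,2]^k\setminus\{0\}$, where the $g_i$ are rational polynomials of degree at most two. Its complement is described by $M=(g_1,\dots,g_l)$ and $c=-1$. All coefficients in (3.1) then have degree at most two. With $\xi=w=e_1$, $\zeta=e_2$, $\rho=2$ and $\gamma=6$, the construction of Theorem 3.2 takes polynomial time and produces rational data.

(a) The solution sets in Lemma 1.1 are of this kind, which gives hardness. For membership, observe that for fixed $x$ the minimization of $\langle F,y\rangle$ over $K(x)$ is a semidefinite program with data affine in $x$. By Lemma 1.2, $x\in\Omega_0$ exactly when $x\in X$ and the dual has a feasible point of value $\langle F,x\rangle$. Write each condition $Z\succeq0$ as $Z=YY^\top$. This gives an existential sentence of polynomial size.

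(b) Exact Cover is NP-complete [13]. It asks whether $\Gamma\chi=\mathbf1$ has a zero-one solution $\chi$, for a given zero-one matrix $\Gamma$. Take

$$\Sigma=\{v\mid v_i^2=1\text{ for all }i,\ \ \Gamma(\mathbf1+v)=2\cdot\mathbf1\}.$$

From a point at distance less than $1$ from a solution, taking signs recovers a point of $\Sigma$. Running the supposed algorithm up to its time bound and checking the resulting sign vector would decide Exact Cover. □

## 4. The Limits of the Augmented Lagrange Method

Fix $\alpha>0$, $x^0\in\Omega$ and $Q^0\in S^p_+$. For biaffine $G$, the method (4.1) of [2] is equivalent to its variational form (4.2)–(4.3) there. It determines $x^n\in\Omega$ and $Q^n$ by

$$\langle x^n-x^{n-1}+\alpha F(x^n),y-x^n\rangle+\alpha\langle Q^n,G(x^n,y)-H(x^n)\rangle\ge0\quad\text{for all }y\in\Omega,\tag{4.1}$$

$$Q^n=\Pi_{S^p_+}\big(Q^{n-1}+\alpha H(x^n)\big).\tag{4.2}$$

The step exists and is unique. Indeed, the function $\psi(x)=\frac14\|\Pi_{S^p_+}(Q^{n-1}+\alpha H(x))\|^2$ is convex and continuously differentiable, and (4.1) is the variational inequality on $\Omega$ for the continuous strongly monotone mapping $x-x^{n-1}+\alpha F(x)+\nabla\psi(x)$.

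We give pairs $z=(x,Q)$ the inner product $\langle x,x'\rangle+\frac12\langle Q,Q'\rangle$ and set

$$\delta_n=x^n-x^{n-1},\qquad\Delta_n=Q^n-Q^{n-1},\qquad d_n=(\delta_n,\Delta_n),\qquad\sigma_n=\|d_n\|.$$

From (4.1) and (2.1), for all $y\in\Omega$,

$$\langle F(x^n),x^n-y\rangle+\tfrac12\langle Q^n,H(x^n)-H(y)\rangle\le\alpha^{-1}\langle\delta_n,y-x^n\rangle.\tag{4.3}$$

From (4.2),

$$W^n:=\alpha^{-1}\Delta_n-H(x^n)\succeq0,\qquad W^nQ^n=0.\tag{4.4}$$

As for Rockafellar's proximal method of multipliers [14], the step is firmly nonexpansive. To check this, take two steps $z\mapsto z_+$ and $z'\mapsto z'_+$, with increments $d,d'$. Add their inequalities (4.3), each tested at the other new point. Monotonicity of $F$ and the inequality $\langle Q_+-Q'_+,W-W'\rangle\le0$ give $\langle d-d',z_+-z'_+\rangle\le0$, that is,

$$\|z_+-z'_+\|^2+\|d-d'\|^2\le\|z-z'\|^2.\tag{4.5}$$

In particular,

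$$\sigma_{n+1}^2+\|d_{n+1}-d_n\|^2\le\sigma_n^2.\tag{4.6}$$

Below, $c$ and $C$ denote positive constants independent of $n$. The next lemma is auxiliary and concerns only the uncoupled constraint $H\preceq0$. Estimates related to its first part appear in [3].

**Lemma 4.1.** *Let $\Omega$ be compact and $X\ne\emptyset$.*

*(a) For each $\bar x\in X$,*

$$\|Q^n\|^2\le C+4\alpha\sum_{i=1}^n\langle F(x^i),\bar x-x^i\rangle.\tag{4.7}$$

*Moreover $\|Q^n\|=O(\sqrt n)$, $\sigma_n\to0$, and all accumulation points of $x^n$ are feasible.*

*(b) If $F=\nabla f$, then $\sigma_n=O(n^{-1/2})$ and $f(x^n)\to\min_Xf$.*

**Proof.** (a) Put $\bar z=(\bar x,0)$. Relations (4.3) and (4.4) give

$$\tfrac12\|z^n-\bar z\|^2-\tfrac12\|z^{n-1}-\bar z\|^2\le\langle d_n,z^n-\bar z\rangle\le\alpha\langle F(x^n),\bar x-x^n\rangle.$$

Summation proves (4.7), and hence $\|Q^n\|=O(\sqrt n)$.

By (4.6), $\sigma_n$ decreases to a limit $\sigma_\infty$, and $d_{n+1}-d_n\to0$. For fixed $h\ge1$ it follows that $\|z^{n+h}-z^n\|\to h\sigma_\infty$. By (4.5), $\|z^{n+h}-z^n\|\le\|z^h-z^0\|\le C\sqrt h$. As $h$ is arbitrary, $\sigma_\infty=0$. Feasibility follows from $H(x^n)\preceq\Delta_n/\alpha$.

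(b) Put $L(x,Q)=f(x)+\frac12\langle Q,H(x)\rangle$ and $L_i=L(x^i,Q^i)$. By (4.3) and the convexity of $f$,

$$L(x^{i+1},Q^i)\ge L_i-\alpha^{-1}\langle\delta_i,\delta_{i+1}\rangle.$$

By (4.4),

$$L_{i+1}-L(x^{i+1},Q^i)=\tfrac1{2\alpha}\|\Delta_{i+1}\|^2+\tfrac12\langle Q^i,W^{i+1}\rangle\ge\tfrac1{2\alpha}\|\Delta_{i+1}\|^2.$$

Together these give

$$\sigma_{i+1}^2\le\alpha(L_{i+1}-L_i)+\langle\delta_i+\delta_{i+1},x^{i+1}-x^i\rangle.\tag{4.8}$$

Sum (4.8) over $n\le i<2n$. The left side is at least $n\sigma_{2n}^2$. Since $L_i=f(x^i)+\langle Q^i,\Delta_i\rangle/(2\alpha)$, we have $|L_{2n}-L_n|\le C(1+\sqrt n\,\sigma_n)$. The $x^i$ are bounded, so summation by parts bounds the remaining sum by

$$C\sigma_n+C\sum_{i=n}^{2n-1}\|\delta_{i+1}-\delta_i\|\le C\sqrt n\,\sigma_n.$$

The last step uses (4.6) and the Cauchy–Schwarz inequality. Hence $\beta_n=\sqrt n\,\sigma_n$ satisfies $\beta_{2n}^2\le C(1+\beta_n)$. It is therefore bounded along the powers of two. Since $\sigma_n$ is nonincreasing, it is bounded for all $n$.

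Let $\bar x$ minimize $f$ on $X$. Part (a) gives $\liminf f(x^n)\ge f(\bar x)$. As $\langle F(x^i),\bar x-x^i\rangle\le f(\bar x)-f(x^i)$, (4.7) yields $\|Q^n\|=o(\sqrt n)$. Finally, (4.3) and (4.4) give

$$f(x^n)\le f(\bar x)+C\sigma_n(1+\|Q^n\|)=f(\bar x)+o(1).\qquad\square$$

We can now state the cases in which the conclusion of [2] holds. Part (a) is essentially the known result of [1], [2], [14].

**Theorem 4.1.** *Let $\Omega_0\ne\emptyset$.*

*(a) If $B$ has order one and $\Omega$ is polyhedral, then $x^n$ converges to a solution.*

*(b) If $B$ is tame, $\Omega$ is compact and $F$ is a gradient, then every accumulation point of $x^n$ is a solution.*

**Proof.** (a) A solution $\bar x$ solves the linear program $\min\{\langle F(\bar x),y\rangle\mid y\in K(\bar x)\}$. Its multipliers form a diagonal matrix $\bar Q$ for which $(\bar x,\bar Q)$ is a fixed point of the step. By (4.5), the distance from $z^n$ to each fixed point is nonincreasing, and $d_n\to0$. So $z^n$ has an accumulation point, which is fixed and is therefore the limit. At a fixed point $(x,Q)$ we have $H(x)\preceq0$ and $\langle Q,H(x)\rangle=0$. Then (4.1) gives $x\in\Omega_0$.

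(b) Combine Lemma 4.1 with Theorem 3.1. □

For a wild coupling, the solution set and the limit of the method can be prescribed together.

**Theorem 4.2.** *For the problem constructed in Theorem 3.2, for every $\alpha>0$ and every $(x^0,Q^0)\in\Omega\times S^p_+$,*

$$\|x^n-(0,v^\circ)\|=O(n^{-1/12}).$$

*In particular, $x^n$ converges to a point that is not a solution.*

**Proof.** Again let $v^\circ=0$. Write $s_n,\tau_n$ for the coordinates $s,\tau$ of $x^n$. Let $\lambda_j^n=w^\top Q^n_{[j]}w$, where $Q^n_{[j]}$ is the $j$-th diagonal block of $Q^n$. We do not assume that $Q^n$ is block diagonal.

*Step 1: growth of the multipliers.* The corner entries in (2.4) and (4.4) give

$$\lambda_j^n-\lambda_j^{n-1}\ge\alpha\kappa(u^n_{a_j})^2.\tag{4.9}$$

By Lemma 4.1(b) it follows that $\|u^n\|^2\le C\sigma_n\le Cn^{-1/2}$. Summing (4.9) gives $\sum_{i\le n}(s_i^2+\tau_i^2)\le C\|Q^n\|$. Thus (4.7) with $\bar x=0$ yields

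$$\|Q^n\|^2\le C+C\sum_{i=1}^n(s_i+\tau_i)\le C+C\sqrt{n\|Q^n\|}.$$

Consequently $\|Q^n\|\le Cn^{1/3}$.

*Step 2: comparison with a point at which $v=0$.* Fix $n$ and omit it from the notation. For $t\in[0,1]$, let $y\in\Omega$ have $s$-coordinate $t$, the same $\tau$-coordinate as $x$, and all other coordinates zero. By (S2) and (2.4), $b_j(y)=y_{a_j}^2\pi$.

Put $Z=Q^{1/2}$. By (4.4), $WZ=0$, so

$$\|H(x)Z\|^2=\alpha^{-2}\|\Delta Z\|^2\le Cn^{-1}n^{1/3}\le Cn^{-1/2}.$$

Let $Z_j$ consist of the rows of $Z$ in block $j$. In the decomposition $\mathbb Rw\oplus w^\perp$, denote its first row by $h_j^\top$ and the remaining rows by $Y_j$. Then $\|h_j\|^2=\lambda_j$, and

$$R_j:=b_j(x)h_j^\top-D_j(x)Y_j\quad\text{satisfies}\quad\|R_j\|^2\le Cn^{-1/2}.\tag{4.10}$$

Expanding by (2.4), substituting (4.10) and using $D_j\succeq I$, we obtain

$$\begin{aligned}
\langle Z_j,(H_j(x)-H_j(y))Z_j\rangle
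&=\kappa\lambda_j(u_{a_j}^2-y_{a_j}^2)+\langle Y_j,(D_j(x)+D_j(y))Y_j\rangle+2\langle Y_j,R_j-b_j(y)h_j^\top\rangle\\
&\ge\kappa\lambda_j(u_{a_j}^2-y_{a_j}^2)+\|Y_j\|^2-\|R_j-b_j(y)h_j^\top\|^2.
\end{aligned}$$

Here $y_{a_j}\in\{t,\tau,0\}$ and $\tau^4\le C/n$. The last squared norm is therefore at most $C(n^{-1/2}+n^{1/3}t^4)$. By (S1), the first term equals $\kappa\lambda_j(s^2-t^2)$ for $j\le k$ and is nonnegative for $j>k$.

The left sides add up to $\langle Q,H(x)-H(y)\rangle$. With $\Lambda=\lambda_1+\dots+\lambda_k$, (4.3) now gives

$$t-s+\tfrac12\kappa\Lambda(s^2-t^2)+\tfrac12\sum_j\|Y_j\|^2\le C\big(n^{-1/2}+n^{1/3}t^4\big),\tag{4.11}$$

with $C$ independent of $t\in[0,1]$.

*Step 3: two choices of $t$.* By Step 1 there is $\theta\in(0,1]$ such that $t=\theta n^{-1/3}$ satisfies $\kappa\Lambda t\le1$ for all $n$. Then (4.11) gives $t/2-s_n\le Cn^{-1/2}$. Together with (4.9), this shows that for large $n$,

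$$s_n\ge cn^{-1/3},\qquad\lambda_i^n\ge cn^{1/3}\quad(i=1,\dots,k).\tag{4.12}$$

Next take $t=s_n$. Since $s_n^4\le C/n$, (4.11) gives $\|Y_i\|^2\le Cn^{-1/2}$. By (4.10),

$$\lambda_i^n\|b_i(x^n)\|^2=\|D_i(x^n)Y_i+R_i\|^2\le Cn^{-1/2}.$$

So $\|b_i(x^n)\|\le Cn^{-5/12}$ for $i\le k$. For these indices, $b_i(x^n)=2s_nv_i^nr+s_n^2\pi$, where $r\ne0$ and $s_n^2\le Cn^{-1/2}$. Hence $s_n|v_i^n|\le Cn^{-5/12}$, and (4.12) gives $|v_i^n|\le Cn^{-1/12}$. The bound $\|u^n\|\le Cn^{-1/4}$ was obtained in Step 1. □

**Remark 4.1.** Example (1.2) is the constraint (2.3) for $B_0$ and the single equation $vs=0$, with $f=-s$. By (2.5), its solutions are the points $(0,v)$ with $0<|v|\le1$. The proof above, with the terms in $\tau$ omitted, shows that $x^n\to(0,0)$.

It remains to see whether the gradient assumption in Theorem 4.1(b) is needed. It is needed for every nonzero coupling of order at least two.

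**Theorem 4.3.** *Let $B\ne0$ be any coupling of order $q\ge2$. There is a problem of type $B$ on a compact box in $\mathbb R^3$, with one block and affine monotone $F$, whose only solution is the origin, while $x^n\to(0,0,1)$ for every $\alpha>0$ and every $(x^0,Q^0)\in\Omega\times S^q_+$.*

**Proof.** By polarization, some $P=B(\xi,\xi)$ is nonzero. After scaling $\xi$ and choosing an orthonormal basis, we have $P=\operatorname{diag}(1,P')$ with $0\preceq P'\preceq I$. Let $E_{ij}$ be the matrix units in this basis. For $x=(u,s,v)$ in $\Omega=[-1,1]^2\times[0,2]$, put

$$F(x)=(v,-1,-u),$$

$$G(x,x')=uu'P+\tfrac12(s+s')(E_{12}+E_{21})-(v+v')E_{22}-2(I-E_{11}).$$

The linear part of $F$ is skew, so $F$ is monotone. The corner entry of $G$ is $uu'$, and the complementary block is at most $-I$. Therefore $X=\{(0,0,v)\mid0\le v\le2\}$ and $K(0,0,v)=\{x'\in\Omega\mid s'=0\}$. On this set $\langle F(x),x'-x\rangle=vu'$, so only $v=0$ gives a solution.

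Write $x^n=(u_n,s_n,v_n)$. Condition (4.1) says that

$$x^n=\Pi_\Omega\Big(x^{n-1}-\alpha\big(v_n+u_n\langle Q^n,P\rangle,\ Q^n_{12}-1,\ -u_n-Q^n_{22}\big)\Big).$$

By Lemma 4.1(a), $\sigma_n$, $u_n$ and $s_n$ tend to zero. The bounds on the first two coordinates are thus eventually inactive, and

$$v_n+u_n\langle Q^n,P\rangle\to0,\qquad Q^n_{12}\to1.\tag{4.13}$$

We have $W^n=-H(x^n)+o(1)$. Its first column tends to zero, and its complementary block is eventually at least $I/2$. Hence every vector in $\ker W^n$ is a multiple of $(1,\eta_n)$, where $\eta_n\to0$. By (4.4), for large $n$,

$$Q^n=\lambda_n\binom1{\eta_n}\binom1{\eta_n}^{\!\top},$$

and $\lambda_n>0$ by (4.13). It follows that $\langle Q^n,P\rangle=\lambda_n(1+o(1))$ and $\lambda_nQ^n_{22}=(Q^n_{12})^2\to1$. Using (4.13) again, the third coordinate satisfies

$$v_n=\Pi_{[0,2]}\Big(v_{n-1}+\frac\alpha{\lambda_n}(1+\varepsilon_n-v_n)\Big),\qquad\varepsilon_n\to0.$$

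The right side is nonincreasing in $v_n$, so this equation has only one solution. When $|\varepsilon_n|\le1$, that solution is

$$v_n=(1-\theta_n)v_{n-1}+\theta_n(1+\varepsilon_n),\qquad\theta_n=\frac\alpha{\alpha+\lambda_n}.$$

Since $\lambda_n=O(\sqrt n)$, we have $\sum_n\theta_n=\infty$. Therefore $v_n\to1$. □

Theorems 4.1–4.3, with $\Sigma\ne\emptyset$ in Theorem 4.2, give the following classification.

**Corollary 4.1.** *Fix a nonzero coupling $B$, and consider the solvable problems of type $B$ on polytopes.*

*(a) All accumulation points of the method are solutions, for every such problem and every start, if and only if $B$ has order one.*

*(b) The same holds for every such problem in which $F$ is a gradient if and only if $B$ is tame.*

**Remark 4.2.** Suppose that $H(\hat x)\prec0$ for some $\hat x\in\Omega$. By (2.1), $G(\bar x,\hat x)\prec0$ for every solution $\bar x$. Slater's condition then supplies a multiplier, and the proof of Theorem 4.1(a) applies to every solvable problem, whatever the coupling. So the absence of strictly feasible points in our counterexamples is necessary.

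## 5. Conclusions

For symmetric biaffine constraints that are convex on the diagonal, we have determined what remains of the theory in [2] without a constraint qualification. Tame couplings keep the solution set closed and convex, and the method remains valid for solvable gradient problems on compact sets. Every wild coupling produces arbitrary bounded semialgebraic solution sets, together with a prescribed wrong limit. For the $2\times2$ coupling $B_0$, solvability is $\exists\mathbb R$-complete and approximating a solution is NP-hard. For general monotone mappings on polytopes, the scalar couplings are the only nonzero ones for which solvability alone guarantees that the method accumulates at solutions. Constraints that are nonlinear in each argument are not covered by this classification.
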